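\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newcommand\bs{\boldsymbol}
\newcommand\E{\mathbf E}
\newcommand\bY{\bs Y}
\newcommand\by{\bs y}
\newcommand\bff{\bs f}
\newcommand\bg{\bs g}
\newcommand\bd{\bs d}
\newcommand\bt{\bs t}
\newcommand\bv{\bs v}
\newcommand\bxi{\bs\xi}
\newcommand\btheta{\bs\theta}
\newcommand\hth{\widehat{\bs\theta}}
\newcommand\hpi{\widehat\pi}
\newcommand\KL{D_{\rm KL}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Optimal rates of aggregation without sample splitting\\ for bounded observations with unknown distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

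\begin{abstract}
We study the aggregation of $m$ estimators of the mean vector of $n$ independent observations with values in $[-1,1]$. The estimators and the aggregate are computed from the same data, and the distributions of the observations are unknown and may all differ. Suppose that each observation has influence at most $\delta$ on its own fitted value, and that the matrix of the other influences has row and column sums at most $L$. We prove that the minimax regret for the squared loss, in the worst case over such estimators, is of order
$n\delta^{4/3}+(L^2n)^{1/3}(\log m)^{2/3}+\log m$, truncated at $n$. For binary observations, the exponent $4/3$ becomes $2$. For affine estimators and bounded $L$, the order is $n\delta^2+\log m$, with the same truncation. The upper bounds are sharp oracle inequalities for a variant of exponential weights, applied after all the estimators have been given the same leverage. No variance is estimated.
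\end{abstract}

\section{Introduction}

Suppose that we observe a vector
\[
\bY=\btheta^*+\bxi
\]
of $\mathbb R^n$, where $\btheta^*$ is unknown and the entries of $\bxi$ are independent and centered. The risk of an estimator $\bff$ is $R(\bff)=\E[\|\bff(\bY)-\btheta^*\|^2]$. Given candidates $\bff_1,\ldots,\bff_m$, we look for an estimator $\hth$ with a small regret
\begin{equation}\label{eq:regret}
R(\hth)-\min_{j=1,\ldots,m}R(\bff_j).
\end{equation}
When the candidates are fixed vectors, the optimal order of \eqref{eq:regret} is $\log m$ \citep{Tsy03}, and exponential weights attain it for many noise distributions \citep{DT08}; see \citep{HRW26} for random design. \citet{Dal22} proved this for all bounded independent noises, symmetric or not, and bounded candidates. His result covers Bernoulli observations, and it needs no information on their distributions other than their range.

In applications, however, the candidates are fitted to the data. With a fixed design, or with a single network, there is no second copy of $\bY$ on which to fit them. We ask what becomes of the rate $\log m$ when the candidates depend on $\bY$ and, as before, only the range of the observations is known. The usual remedy is an unbiased estimator of the risk, which involves the variances of the $\xi_i$. Here these are $n$ unknown numbers, with one observation for each.

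For Gaussian noise with known variance, \citet{LB06} showed that the rate $\log m$ holds for projection estimators. This was extended to affine estimators by \citet{DS12}, \citet{DRXZ14} and \citet{Bel18}; see also \citep{Pen26}. The closest of these works to ours is \citep{Bel18}, which also treats sub-Gaussian noise and estimated variances. In that paper, as in \citep{Gir08,MLP14}, ignorance of the variance is paid for by a further term, such as the error of a variance estimator or a multiple of the dimension of the candidate. Under unknown heteroscedasticity, cross-validation and resampling give bounds with leading constant $1+o(1)$ \citep{And91,Arl09,HR12}. For Lipschitz nonlinear candidates and Gaussian noise of known variance, \citet{BZ21} study the minimizer of Stein's unbiased risk estimate, with a remainder that can be of order $\sqrt n$. To our knowledge, the optimal order of \eqref{eq:regret} for unknown, non-identical distributions has not been determined, even for linear smoothers of binary data.

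We determine it in terms of two stability parameters of the candidates. The first, $\delta$, bounds the influence of an observation on its own fitted value. The second, $L$, bounds the row and column sums of the matrix of the other influences. Up to truncation at $n$, the optimal rates are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Candidates & Observations & Minimax regret\\
\midrule
nonlinear & in $[-1,1]$ & $n\delta^{4/3}+(L^2n)^{1/3}(\log m)^{2/3}+\log m$\\
nonlinear & binary & $n\delta^{2}+(L^2n)^{1/3}(\log m)^{2/3}+\log m$\\
affine, $L$ bounded & in $[-1,1]$, or binary & $n\delta^2+\log m$\\
\bottomrule
\end{tabular}
\end{center}
In the last two rows we also find the exact constant in the first term. The method is to modify the candidates so that their $i$th entries all depend on $Y_i$ in the same way. The unknown variances then cancel from every comparison of residual sums of squares. The resulting aggregate need not lie in the span of the candidates, and Section~\ref{sec:ls} shows that this cannot be avoided.

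\paragraph{Notation} Vectors are written in boldface, and $\|\cdot\|$ is the Euclidean norm. For a matrix $A$, we write $\|A\|_{\rm op}$ and $\|A\|_F$ for the operator and Frobenius norms, and $A^\circ$ for $A$ with its diagonal replaced by zeros. We set $\sigma_i^2=\E[\xi_i^2]$ and $x_+=x\vee 0$. The Kullback--Leibler divergence is denoted by $\KL$. Binary observations are coded as $\pm1$. For data in $[0,1]$, one applies the results to $2\bY-\bs 1$, and all remainders are then divided by four.

\section{Main results}

We first state the rates and then describe the estimator that attains them. The proofs are in Section~\ref{sec:proofs}. Let $\mathcal Y$ be either $[-1,1]$ or $\{-1,1\}$. The influence of the $k$th observation on the $i$th entry of $\bff:\mathcal Y^n\to\mathbb R^n$ is
\[
C_{ik}(\bff)=\tfrac12\sup\big\{|f_i(\by)-f_i(\by')| : \by,\by'\in\mathcal Y^n\text{ differ only in the $k$th entry}\big\}.
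\]
This is an entrywise form of the uniform stability of \citet{BE02}. If $\bff(\by)=A\by+\bs b$, then $C_{ik}(\bff)=|A_{ik}|$. We consider two classes of candidates.
\begin{itemize}
\item $\mathcal F(\delta,L)$ is the set of measurable maps $\bff:\mathcal Y^n\to[-1,1]^n$ such that, for every $i$,
\[
C_{ii}(\bff)\le\delta,\qquad \sum_{k\ne i}C_{ik}(\bff)\le L,\qquad \sum_{k\ne i}C_{ki}(\bff)\le L.
\]
\item $\mathcal A(\delta,L)$ is the set of affine maps $\by\mapsto A\by+\bs b$ with $\max_i|A_{ii}|\le\delta$ and $\|A^\circ\|_{\rm op}\le L$. By Schur's test, it contains the affine elements of $\mathcal F(\delta,L)$.
\end{itemize}
The minimax regret of a class $\mathcal G$ is
\[
\mathcal R(\mathcal G)=\sup_{\bff_1,\ldots,\bff_m\in\mathcal G}\ \inf_{\hth}\ \sup_{P}\Big\{R(\hth)-\min_jR(\bff_j)\Big\}.
\]
The infimum is over all estimators, and $P$ ranges over the product distributions on $\mathcal Y^n$, with $\btheta^*$ the mean of $P$.

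\begin{theorem}\label{thm:rates}
Let $n\ge1$, $m\ge2$, $\delta\in[0,1]$ and $L\ge0$. Set
\[
\bar\delta=\delta-\delta^2/2,\qquad \psi=\log m+(L^2n)^{1/3}(\log m)^{2/3}.
\]
There is a universal constant $c>0$ such that the following holds.
\begin{enumerate}
\item[(a)] If $\mathcal Y=[-1,1]$, then
\[
c\,\{n\wedge(n\delta^{4/3}+\psi)\}\le\mathcal R(\mathcal F(\delta,L))\le n\wedge(5n\delta^{4/3}+24\psi).
\]
\item[(b)] If $\mathcal Y=\{-1,1\}$, then
\[
n\bar\delta^2\vee c\,(n\wedge\psi)\le\mathcal R(\mathcal F(\delta,L))\le n\wedge(n\bar\delta^2+24\psi).
\]
\item[(c)] For both choices of $\mathcal Y$,
\[
n\bar\delta^2\vee c\,(n\wedge\log m)\le\mathcal R(\mathcal A(\delta,L))\le n\wedge\{n\bar\delta^2+(48\vee32L)\log m\}.
\]
\end{enumerate}
\end{theorem}

The estimator is built in two steps. The first step replaces each candidate $\bff$ by an \emph{equalized} candidate $\bg$. If $\bff$ is affine, or if the observations are binary, we can write
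\[
f_i(\bY)=a_iY_i+h_i,
\]
where $a_i$ and $h_i$ are functions of $(Y_k)_{k\ne i}$. We call $a_i$ the leverage. In the affine case it equals $A_{ii}$, and in the binary case $|a_i|\le C_{ii}(\bff)$. We choose a target $\bd\in[0,1]^n$, the same for all candidates. Assuming $a_i\le1$, we set
\begin{equation}\label{eq:equal}
g_i(\bY)=d_iY_i+\gamma(d_i,a_i)\,h_i,\qquad \gamma(d,a)=\frac{1-(a\vee d)}{1-(a\wedge d)}\in[0,1],
\end{equation}
with $\gamma(1,1)=1$. The cost of this operation will be measured by
\[
\kappa(d,a)=(d^2-a^2)_++\big((1-d)^2-(1-a)^2\big)_+ ,
\]
in which at most one term is nonzero. For nonlinear candidates on $[-1,1]^n$ we use instead
\begin{equation}\label{eq:mask}
g_i(\bY)=\delta^{2/3}\,Y_i+(1-\delta^{2/3})\,f_i(Y_1,\ldots,Y_{i-1},0,Y_{i+1},\ldots,Y_n).
\end{equation}

The second step aggregates the vectors $\bg_j=\bg_j(\bY)$ as if they did not depend on the data. Given a temperature $\beta>0$ and a prior $\pi_0$ with positive weights, we put $\hth=\sum_j\hpi(j)\bg_j$, where $\hpi$ minimizes
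\[
\frac12\Big\|\bY-\sum_j\pi(j)\bg_j\Big\|^2+\frac12\sum_j\pi(j)\|\bY-\bg_j\|^2+\beta\KL(\pi\|\pi_0)
\]
over the probability vectors $\pi$. This is the $Q$-aggregation criterion of \citet{Rig12} and \citet{DRZ12}. It is strictly convex. Its minimizer has positive entries, because $x\log x$ has infinite slope at zero. The first-order conditions show that $\hpi$ consists of exponential weights with a correction:
\begin{equation}\label{eq:weights}
\hpi(j)\propto\pi_0(j)\exp\Big\{-\frac{\|\bY-\bg_j\|^2-\frac12\|\bg_j-\hth\|^2}{\beta}\Big\}.
\end{equation}

\begin{theorem}\label{thm:oracle}
Let the entries of $\bY$ be independent, and let $a_{ji}$ denote the leverages of $\bff_j$. The inequality
\begin{equation}\label{eq:oracle}
R(\hth)\le\min_\pi\Big\{\sum_{j=1}^m\pi(j)\big(R(\bff_j)+\Delta_j\big)+\beta\KL(\pi\|\pi_0)\Big\}
\end{equation}
holds in each of the following cases, where $r$ is any positive integer.
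\begin{enumerate}
\item[(a)] $\mathcal Y=[-1,1]$, the $\bff_j$ belong to $\mathcal F(\delta,L)$, the $\bg_j$ are given by \eqref{eq:mask}, $\beta=8r$ and
\[
\Delta_j=5n\delta^{4/3}+32L^2n/r^2 .
\]
\item[(b)] $\mathcal Y=\{-1,1\}$, the $\bff_j$ belong to $\mathcal F(1,L)$, the $\bg_j$ are given by \eqref{eq:equal}, $\beta=8r$ and
\[
\Delta_j=\sum_{i=1}^n\E[\kappa(d_i,a_{ji})]+32L^2n/r^2 .
\]
\item[(c)] $\btheta^*\in\mathbb R^n$ is arbitrary, and $\E[e^{t\xi_i}]\le e^{\tau^2t^2/2}$ for some $\tau>0$ and all $t$ and $i$. The candidates are $\bff_j(\by)=A_j\by+\bs b_j$ with $a_{ji}\le1$ and $\|A_j^\circ\|_{\rm op}\le L$, the $\bg_j$ are given by \eqref{eq:equal}, $\beta\ge(48\vee32L)\tau^2$ and
\[
\Delta_j=\sum_{i=1}^n\Big\{(d_i^2-a_{ji}^2)_+\,\sigma_i^2+\big((1-d_i)^2-(1-a_{ji})^2\big)_+\,(\theta_i^*)^2\Big\}.
\]
For observations in $[-1,1]$, one can take $\tau=1$, and $\Delta_j\le\sum_i\kappa(d_i,a_{ji})$.
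\end{enumerate}
\end{theorem}

A few comments are in order. First, for bounded observations the tuning parameters depend only on the candidates. For nonlinear candidates, the first step requires running each of them on $n$ modified data sets. For affine ones it is explicit.

Second, fixed vectors correspond to $\delta=L=0$. With $r=1$, the remainder is then $2\log m$ for data in $[0,1]$, of the same order as the bound $(8/3)\log m$ of \citet{Dal22}. Theorem~\ref{thm:rates} shows that affine candidates with bounded $L$ keep this order as long as $\delta^2\lesssim(\log m)/n$. Nonlinear candidates do not. Even for $m=2$, $L=1$ and $\delta=0$, when the residual sums of squares estimate the difference of risks without bias, the minimax regret is of order $n^{1/3}$.

Finally, Theorem~\ref{thm:rates} concerns the worst family in a class, and a particular family may be easier. We also do not claim that the factor $L$ in its part (c) is optimal. The next result gives lower bounds for any given family of linear candidates.

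\begin{proposition}\label{prop:lower}
Let $\mathcal Y=\{-1,1\}$ and $\bff_j(\by)=A_j\by$. Suppose that an estimator $\hth$ has regret at most $\rho$ under every product distribution.
\begin{enumerate}
\item[(i)] There is $\bd\in[0,1]^n$ such that $\|\bd-\bt\|^2\le\|A_j-\diag(\bt)\|_F^2+\rho$ for all $j$ and all $\bt\in\{0,1\}^n$.
\item[(ii)] For all $j$ and $l$, we have $\rho\ge(2\tr A_j-\|A_j\|_F^2)_+^2/(4n)-\|A_l\|_F^2$.
\item[(iii)] If $A_j$ is an orthogonal projection and $\hth$ takes its values in the range of $A_j$, then $\rho\ge\frac14\tr A_j-\frac12\|A_l\|_F^2$ for all $l$.
\end{enumerate}
\end{proposition}

\section{Instantiation to some families of estimators}

This section works out the bounds for several families whose influences are easy to compute.

\subsection{Affine estimators with given leverages}

For vectors $\bs a_1,\ldots,\bs a_m\in[0,1]^n$, define
\[
\Lambda=\min_{\bd\in[0,1]^n}\ \max_{\bt\in\{0,1\}^n}\Big\{\|\bd-\bt\|^2-\min_j\|\bs a_j-\bt\|^2\Big\}.
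\]
This is the minimax regret of an aggregation problem in which the candidates are the $\bs a_j$, the signal is $\bt$, and nothing is observed. Maximizing over each $t_i$ separately gives $\Lambda=\min_{\bd}\max_j\sum_i\kappa(d_i,a_{ji})$. Theorem~\ref{thm:oracle}(c), with the minimizing $\bd$ and the uniform prior, and Proposition~\ref{prop:lower}(i) yield the following.

\begin{corollary}
Let the observations be independent with values in $[-1,1]$. For all affine candidates with leverage vectors $\bs a_1,\ldots,\bs a_m$ and $\|A_j^\circ\|_{\rm op}\le L$, there is an estimator with regret at most
\[
\Lambda+(48\vee32L)\log m .
\]
For the candidates $\bff_j(\by)=\diag(\bs a_j)\by$, every estimator has worst-case regret at least $\Lambda$, even for binary observations.
\end{corollary}

Thus, in the worst case over the families with given leverages, the cost of the unknown distributions is $\Lambda$, with constant one, up to a multiple of $\log m$.

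\subsection{Least squares and symmetric smoothers}\label{sec:ls}

Let the $A_j$ be symmetric with spectrum in $[0,1]$. This covers least squares, kernel ridge regression and smoothing splines. Both $A_j$ and its diagonal part lie between $0$ and $I$, so $\|A_j^\circ\|_{\rm op}\le1$.

\begin{corollary}\label{cor:ls}
Let the $A_j$ be as above, and let the $\xi_i$ be independent and sub-Gaussian with variance proxy $\tau^2$. Take $d_i=\max_j(A_j)_{ii}$ and $\beta=48\tau^2$. Then, for every $\btheta^*\in\mathbb R^n$,
\[
R(\hth)\le\min_j\Big\{R(\bff_j)+48\tau^2\log\frac1{\pi_0(j)}\Big\}+\sum_{i=1}^nd_i^2\sigma_i^2 .
\]
\end{corollary}

For example, consider binary data and regressograms on nested partitions into $1,2,4,\ldots,D$ cells of equal size. All leverages are at most $D/n$. By Corollary~\ref{cor:ls} and Proposition~\ref{prop:lower}(ii), the minimax regret of this particular family lies between
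\[
\frac{D^2}{4n}-1\qquad\text{and}\qquad\frac{D^2}{n}+48\log m .
\]
By Proposition~\ref{prop:lower}(iii), every data-driven linear combination of these candidates has worst-case regret at least $D/4-1/2$. This applies to cross-validation, to jackknife model averaging, and to exponential weights or $Q$-aggregation with any penalty. When $D$ is of order $\sqrt n$, all these methods have worst-case regret at least of order $\sqrt n$, while that of $\hth$ is $O(\log\log n)$.

\subsection{Block models}

Let $\bY$ be the $N\times N$ adjacency matrix of a bipartite graph with independent edges, so that $n=N^2$. This is the setting of graphon estimation, conditionally on the latent variables, which is the application \citep{DM23} mentioned in \citep{Dal22}. For $K\le N$ and labelings $z,z'\in\{1,\ldots,K\}^N$ of the rows and columns, let $\bff_{z,z'}$ average $\bY$ over each block. Give the triple $(K,z,z')$ the prior weight $N^{-1}K^{-2N}$, and take $d_i=N^{-1/2}$ and $\beta=48$.

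The leverage $a$ of an entry is the inverse of the size of its block. If this size is at least $\sqrt N$, then $\kappa(d_i,a)\le1/N$. Otherwise $\kappa(d_i,a)\le2a$. Theorem~\ref{thm:oracle}(c) gives the next bound.

\begin{corollary}
Let $s(z,z')$ be the number of nonempty blocks with fewer than $\sqrt N$ entries. For all edge probabilities,
\[
R(\hth)\le\min_{K,z,z'}\Big\{R(\bff_{z,z'})+2s(z,z')+96N\log K\Big\}+N+48\log N .
\]
\end{corollary}

The estimator uses a single copy of the graph, although it involves exponentially many candidates. For classes of equal size and $K\le N^{3/4}$, we have $s(z,z')=0$. Both the bias and the variance of the oracle then appear with constant one, and the remainder is $O(N\log N)$. The exponent $3/4$ cannot be increased: by Proposition~\ref{prop:lower}(ii), competing with both one block and $K^2$ nonempty blocks costs at least $K^4/(4N^2)-1$.

\subsection{Nonlinear estimators}

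Let $\bff(\by)=\phi_T(W_T\cdots\phi_1(W_1\by))$, where the $\phi_t$ act entrywise, are $1$-Lipschitz and take values in $[-1,1]$. Suppose that the $W_t$ are fixed matrices whose absolute row and column sums are at most one. Iterated smoothing and soft thresholding on a graph is of this form. The influence matrix is bounded entrywise by $|W_T|\cdots|W_1|$. Hence $\bff\in\mathcal F(\delta,1)$ as soon as the entries of $|W_1|$ are at most $\delta$.

\begin{corollary}
For independent binary observations and any $m\ge 2$ candidates of this form, of arbitrary depths, there is an estimator with regret at most
\[
n\delta^2+24\big(\log m+n^{1/3}(\log m)^{2/3}\big).
\]
\end{corollary}

Another example is logistic regression with a kernel bounded by one. Let $\widehat u$ minimize $n^{-1}\sum_i\log(1+e^{-y_iu(x_i)})+\lambda\|u\|_{\mathcal H}^2$, and set $f_i(\by)=\tanh(\widehat u(x_i)/2)$. Flipping one label adds a linear form of norm at most $1/n$ to a $2\lambda$-strongly convex function. All influences are therefore at most $1/(8\lambda n)$, and the upper bound of Theorem~\ref{thm:rates}(b) applies with $L=1/(8\lambda)$ and $\delta=1\wedge(L/n)$.

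\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:oracle}}

We need four lemmas. The first is the standard argument for $Q$-aggregation \citep{DRZ12,Bel18}.

\begin{lemma}\label{lem:Q}
Let $\bg_1,\ldots,\bg_m$ have finite risks, and set $Z_{jl}=2\bxi^\top(\bg_j-\bg_l)-\frac12\|\bg_j-\bg_l\|^2$. If $\E[e^{Z_{jl}/\beta}]\le e^{\epsilon/\beta}$ for all $j$ and $l$, then, for every probability vector $\pi$,
\[
R(\hth)\le\sum_l\pi(l)R(\bg_l)+\beta\KL(\pi\|\pi_0)+\epsilon .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:weights}, the quantity
\[
\|\bg_j-\btheta^*\|^2-2\bxi^\top\bg_j-\tfrac12\|\bg_j-\hth\|^2+\beta\log\frac{\hpi(j)}{\pi_0(j)}
\]
does not depend on $j$. Its average under $\hpi$ thus equals its value at $l$. We use the identity
\[
\sum_j\hpi(j)\|\bg_j-\bv\|^2=\|\hth-\bv\|^2+\sum_j\hpi(j)\|\bg_j-\hth\|^2
\]
with $\bv=\btheta^*$ and with $\bv=\bg_l$, and obtain
\[
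\|\hth-\btheta^*\|^2=\|\bg_l-\btheta^*\|^2+\beta\log\frac{\hpi(l)}{\pi_0(l)}+\Big\{\sum_j\hpi(j)Z_{jl}-\beta\KL(\hpi\|\pi_0)\Big\}.
\]
By Jensen's inequality, the term in braces is at most $\beta\log\sum_j\pi_0(j)e^{Z_{jl}/\beta}$, whose expectation is at most $\epsilon$. It remains to average over $l$ with the weights $\pi(l)$, to note that
\[
\sum_l\pi(l)\log\frac{\hpi(l)}{\pi_0(l)}=\KL(\pi\|\pi_0)-\KL(\pi\|\hpi)\le\KL(\pi\|\pi_0),
\]
and to take expectations.
\end{proof}

The second lemma bounds the cost of equalization.

\begin{lemma}\label{lem:equal}
If $\bg$ is given by \eqref{eq:equal}, then
\[
R(\bg)-R(\bff)\le\sum_i\E\Big[(d_i^2-a_i^2)_+\sigma_i^2+\big((1-d_i)^2-(1-a_i)^2\big)_+(\theta_i^*)^2\Big].
\]
If $\bff\in\mathcal F(\delta,L)$ and $\bg$ is given by \eqref{eq:mask}, then $R(\bg)-R(\bff)\le5n\delta^{4/3}$. In cases (a) and (b) of Theorem~\ref{thm:oracle}, we also have $C_{ik}(\bg)\le C_{ik}(\bff)$ for $i\ne k$.
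\end{lemma}

\begin{proof}
Fix $i$, drop it from the notation, and write $\theta=\theta_i^*$. Consider \eqref{eq:equal} first. Given the other observations, the mean squared errors of $f$ and $g$ are
\[
a^2\sigma^2+(h-(1-a)\theta)^2\qquad\text{and}\qquad d^2\sigma^2+(\gamma h-(1-d)\theta)^2 .
\]
If $a\le d$, then $1-d=\gamma(1-a)$, and the last square equals $\gamma^2(h-(1-a)\theta)^2$. If $a>d$, then $\gamma(1-d)=1-a$, so the cross terms agree and
\[
(\gamma h-(1-d)\theta)^2-(h-(1-a)\theta)^2=(\gamma^2-1)h^2+\big((1-d)^2-(1-a)^2\big)\theta^2 .
\]
Since $0\le\gamma\le1$, the first claim follows.

Consider now \eqref{eq:mask}. If $\delta=0$, then $g=f$. Otherwise write $g=dY+(1-d)h$ with $d=\delta^{2/3}$. Here $h$ is independent of $Y=Y_i$ and $|h-f|\le2\delta$. The inequality $(1-d)(x+x')^2\le x^2+x'^2/d$ gives
\[
\E[(g-\theta)^2]=d^2\sigma^2+(1-d)^2\E[(h-\theta)^2]\le d^2+\E[(f-\theta)^2]+4\delta^2/d ,
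\]
and $d^2+4\delta^2/d=5\delta^{4/3}$.

The claim on influences is immediate in case (a). In case (b), the values of $f$ at $Y_i=\pm1$ are $h\pm a$, so $(a,h)$ lies in the convex set $\{|a|+|h|\le1\}$. Let $G(a,h)=\gamma(d,a)h$. If $d=1$, then $G$ vanishes on this set. If $d<1$, then $G$ is continuous and piecewise smooth on it, with $|\partial_hG|=\gamma\le1$ and $|\partial_aG|=\gamma|h|/(1-a)\le1$. Suppose that changing $Y_k$ moves $(a,h)$ to $(a',h')$. Then $g$ changes by at most
\[
|a-a'|+|h-h'|=\max_\pm|(h\pm a)-(h'\pm a')|\le2C_{ik}(\bff).\qedhere
\]
\end{proof}

After equalization, the $i$th entry of $\bg_j-\bg_l$ does not depend on $Y_i$. The last two lemmas are exponential inequalities for such vectors. The first is a self-normalized inequality of Hanson--Wright type. It does not require the variances to be comparable to $\tau^2$, which matters for binary data. Its proof starts from the usual decoupling by a random subset \citep[Section 6.1]{Ver18}.

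\begin{lemma}\label{lem:affine}
Let the $\xi_i$ be independent and sub-Gaussian with variance proxy $\tau^2$. Let $\bg=B\bxi+\bv$, where $B$ and $\bv$ are deterministic and $B$ has zero diagonal. If $\lambda\ge0$ and $8\tau^2\lambda\|B\|_{\rm op}\le1$, then
\[
\E\big[\exp\{\lambda\bxi^\top\bg-6\tau^2\lambda^2\|\bg\|^2\}\big]\le1 .
\]
\end{lemma}

\begin{proof}
By scaling, we may take $\tau=1$. We first show that, for every matrix $M$ with zero diagonal and every vector $\bs u$, the vector $\bs h=M\bxi+\bs u$ satisfies
\begin{equation}\label{eq:dec}
\E\Big[\exp\Big\{\bxi^\top\bs h-\|\bs h\|^2-\sum_{i,k}M_{ik}^2\xi_k^2\Big\}\Big]\le1 .
\end{equation}
For $S\subset\{1,\ldots,n\}$, set
\[
H_i=2u_i+4\sum_{k\notin S}M_{ik}\xi_k,\qquad W_S=\sum_{i\in S}(\xi_iH_i-H_i^2/2).
\]
Conditioning on $(\xi_k)_{k\notin S}$ gives $\E[e^{W_S}]\le1$. Now fix $\bxi$ and draw $S$ uniformly. Since $M_{ii}=0$, the variable $H_i$ is independent of the event $\{i\in S\}$. It has mean $2h_i$ and variance $4\sum_kM_{ik}^2\xi_k^2$. The average of $W_S$ over $S$ is therefore the exponent in \eqref{eq:dec}, and Jensen's inequality proves \eqref{eq:dec}.

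We now choose $M$ and $\bs u$ so as to absorb the double sum. Let $\Gamma$ be the diagonal part of $B^\top B$, and put
\[
M=\lambda B-2\lambda^2(B^\top B-\Gamma),\qquad \bs u=\lambda\bv-4\lambda^2B^\top\bv,\qquad T=\bxi^\top\Gamma\bxi+\|\bv\|^2 .
\]
Expanding, we find
\begin{align*}
\bxi^\top\bs h&=\lambda\bxi^\top\bg-2\lambda^2\|\bg\|^2+2\lambda^2T,\\
\bs h&=(\lambda I-2\lambda^2B^\top)\bg+2\lambda^2(\Gamma\bxi-B^\top\bv).
\end{align*}
We have $2\lambda^2\|B\|_{\rm op}\le\lambda/4$ and $\|\Gamma\bxi\|^2\le\|B\|_{\rm op}^2\,\bxi^\top\Gamma\bxi$. It follows that $\|\bs h\|\le\frac54\lambda\|\bg\|+\frac14\lambda\sqrt{2T}$, and so
\[
\|\bs h\|^2\le\tfrac{25}8\lambda^2\|\bg\|^2+\tfrac14\lambda^2T .
\]
The $k$th column of $M$ is that of $(\lambda I-2\lambda^2B^\top)B$ with its $k$th entry set to zero. Its squared norm is at most $\frac{25}{16}\lambda^2\Gamma_{kk}$, so the double sum is at most $\frac{25}{16}\lambda^2T$. Since $\frac14+\frac{25}{16}\le2$ and $2+\frac{25}8\le6$, the exponent in \eqref{eq:dec} is at least $\lambda\bxi^\top\bg-6\lambda^2\|\bg\|^2$.
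\end{proof}

For nonlinear maps we use the bounded differences inequality \citep{McD89} in the following form. If a function $X$ of independent variables changes by at most $c_k$ when the $k$th variable is changed, then $\E[e^{t(X-\E X)}]\le\exp(t^2\sum_kc_k^2/8)$. Applying it conditionally on blocks of observations is a familiar device in the study of stable algorithms \citep{BKZ20}. We choose the blocks by the argument of \citet{Lov66}. They serve only in the proof.

\begin{lemma}\label{lem:nonlinear}
Let $\bY$ have independent entries in $\mathcal Y$. Suppose that the influence matrix $C$ of a measurable map $\bg:\mathcal Y^n\to\mathbb R^n$ has zero diagonal, and row and column sums at most $\ell$. Then, for every positive integer $r$,
\[
\E\Big[\exp\Big\{\frac{2\bxi^\top\bg(\bY)-\frac12\|\bg(\bY)\|^2}{8r}\Big\}\Big]\le\exp\Big\{\frac{\ell^2n}{r^3}\Big\}.
\]
\end{lemma}

\begin{proof}
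Among the partitions of $\{1,\ldots,n\}$ into $r$ possibly empty classes, take one that minimizes $\sum_S\sum_{i,k\in S}C_{ik}$. Moving an index $k$ to another class cannot decrease this sum. Hence the class $S$ of $k$ has the smallest value of $\sum_{i\in S}(C_{ik}+C_{ki})$ among the $r$ classes, and
\begin{equation}\label{eq:color}
\sum_{i\in S}(C_{ik}+C_{ki})\le2\ell/r\qquad\text{for all }k\in S .
\end{equation}
Fix a class $S$ and the observations outside $S$. Let $X=\sum_{i\in S}\xi_ig_i$. It has conditional mean zero, because $g_i$ does not depend on $Y_i$. For $k\in S$, let $u_k$ be the infimum of $|g_k|$ over the values of the observations in $S$. Then
\[
u_k\le|g_k|\le u_k+2\sum_{i\in S}C_{ki}.
\]
Since $|\xi_i|\le2$, changing $Y_k$ changes $X$ by at most $2|g_k|+4\sum_{i\in S}C_{ik}$. By \eqref{eq:color}, this is at most $2u_k+8\ell/r$. The bounded differences inequality with $t=1/4$ bounds the conditional mean of $e^{X/4}$ by
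\[
\exp\Big\{\frac1{32}\sum_{k\in S}\Big(u_k+\frac{4\ell}r\Big)^2\Big\}\le\exp\Big\{\frac1{16}\sum_{k\in S}u_k^2+\frac{\ell^2|S|}{r^2}\Big\}.
\]
As $u_k^2\le g_k^2$, we get
\[
\E\Big[\exp\Big\{\sum_{i\in S}\Big(\frac{\xi_ig_i}4-\frac{g_i^2}{16}\Big)\Big\}\Big]\le\exp\Big\{\frac{\ell^2|S|}{r^2}\Big\}.
\]
H\"older's inequality over the $r$ classes, with equal exponents, gives the result.
\end{proof}

We can now prove Theorem~\ref{thm:oracle}. In cases (a) and (b), Lemma~\ref{lem:equal} shows that $\bg_j-\bg_l$ satisfies the assumptions of Lemma~\ref{lem:nonlinear} with $\ell=2L$. So Lemma~\ref{lem:Q} applies with $\beta=8r$ and $\epsilon=32L^2n/r^2$.

In case (c), the off-diagonal part of the matrix of $\bg_j$ is obtained by multiplying the rows of $A_j^\circ$ by numbers in $[0,1]$. Thus $\bg_j-\bg_l=B\bxi+\bv$, where $B$ has zero diagonal and $\|B\|_{\rm op}\le2L$. For $\lambda=2/\beta$, the condition on $\beta$ gives $8\tau^2\lambda\|B\|_{\rm op}\le1$ and $6\tau^2\lambda^2\le1/(2\beta)$. By Lemma~\ref{lem:affine}, Lemma~\ref{lem:Q} applies with $\epsilon=0$.

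In all three cases, Lemma~\ref{lem:equal} bounds $R(\bg_j)$ in terms of $R(\bff_j)$. For observations in $[-1,1]$ we use $\sigma_i^2\le1$ and $|\theta_i^*|\le1$, and Hoeffding's lemma gives $\tau=1$. This proves \eqref{eq:oracle}.\qed

\subsection{Proof of Proposition \ref{prop:lower}}

Our lower bounds use the fact that a random signal observed without noise can look like pure noise. This fact has served before to prove impossibility results for confidence sets; see \citep{Bar04,Bar20}.

Fix $\bt\in\{0,1\}^n$. Draw $\theta_i^*=t_i\varepsilon_i$, where the $\varepsilon_i$ are independent uniform signs, and then draw binary observations with mean $\btheta^*$. Whatever $\bt$ is, $\bY$ is uniform on $\{-1,1\}^n$ and $\btheta^*=\diag(\bt)\bY$. Write $\E_0$ for the expectation under the uniform distribution. Averaging the regret bound over $\btheta^*$ gives
\begin{equation}\label{eq:blind}
\E_0\big[\|\hth-\diag(\bt)\bY\|^2\big]\le\|A_j-\diag(\bt)\|_F^2+\rho .
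\end{equation}
The left-hand side is at least $\sum_i(\E_0[Y_i\widehat\theta_i]-t_i)^2$. Taking for $d_i$ the point of $[0,1]$ closest to $\E_0[Y_i\widehat\theta_i]$ proves (i).

For (ii), set $x=2\tr A_j-\|A_j\|_F^2=n-\|I-A_j\|_F^2$. Applying (i) to $(l,\bs 0)$ and to $(j,\bs 1)$, we get
\[
\|\bd\|^2\le\|A_l\|_F^2+\rho,\qquad \|\bd\|^2-2\,\bs 1^\top\bd+x\le\rho .
\]
Add these inequalities with the weights $1-q$ and $q=x_+/(2n)\le 1/2$. Since $\|\bd\|^2-2q\bs 1^\top\bd\ge-nq^2$, we obtain $x_+^2/(4n)\le\rho+\|A_l\|_F^2$.

For (iii), the same two choices in \eqref{eq:blind} and Pythagoras' theorem give $\E_0[\|\hth\|^2]\le\|A_l\|_F^2+\rho$ and $\E_0[\|\hth-A_j\bY\|^2]\le\rho$. Hence $\tr A_j=\E_0[\|A_j\bY\|^2]\le2\|A_l\|_F^2+4\rho$.\qed

\subsection{Proof of Theorem \ref{thm:rates}}

\paragraph{Upper bounds} The zero estimator has regret at most $n$. For the other bounds, use Theorem~\ref{thm:oracle} with the uniform prior and a Dirac mass $\pi$. In cases (b) and (c), take $d_i=\bar\delta$. Since $(1-\bar\delta)^2-(1-\delta)^2=\bar\delta^2$, we have $\kappa(\bar\delta,a)\le\bar\delta^2$ for every $a\le\delta$. In cases (a) and (b), take $r=1+\lfloor2(L^2n/\log m)^{1/3}\rfloor$. Then
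\[
8r\log m+32L^2n/r^2\le8\log m+24(L^2n)^{1/3}(\log m)^{2/3}\le24\psi .
\]

It suffices to prove the lower bounds term by term. A family with fewer than $m$ elements is completed by repetition.

\paragraph{The term $n\bar\delta^2$} Apply Proposition~\ref{prop:lower}(ii) with $A_l=0$ and $A_j=\delta I$. These candidates belong to both classes, and $2\tr A_j-\|A_j\|_F^2=2n\bar\delta$.

\paragraph{The term $n\delta^{4/3}$} Let $\mathcal Y=[-1,1]$. Replacing $\delta$ by $\delta/8$ changes only the constant, so we may assume that $\alpha=\delta^{1/3}\le1/2$. Let $P_0$ give the masses $1/4,1/2,1/4$ to the points $-1,0,1$, and let $z(y)=2y^2-1$. Under $P_0$, the functions $y$ and $z$ are centered and orthogonal, with variances $1/2$ and $1$. For $\omega=\pm1$, the candidate $f_{\omega,i}(\by)=\omega\delta z(y_i)$ belongs to $\mathcal F(\delta,0)$.

Draw independent uniform signs $\omega,\varepsilon_1,\ldots,\varepsilon_n$. Given these, let the $Y_i$ be independent with densities $1+\varepsilon_i(\alpha y+\omega z(y)/2)$ with respect to $P_0$, so that $\theta_i^*=\alpha\varepsilon_i/2$. Under the joint distribution, $\bY$ has law $P_0^{\otimes n}$ and is independent of $\omega$. Moreover,
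\[
2\,\E[\theta_i^*\mid\bY,\omega]=\alpha^2Y_i+\alpha\omega z(Y_i)/2 .
\]
For every estimator $\hth$, it follows that
\[
\E[\widehat\theta_i^2-2\widehat\theta_i\theta_i^*]=\E[\widehat\theta_i^2-\alpha^2\widehat\theta_iY_i]\ge-\frac{\alpha^4}8,
\qquad
\E[f_{\omega,i}^2-2f_{\omega,i}\theta_i^*]=\delta^2-\frac{\alpha\delta}2 .
\]
The worst-case regret is at least the average of $R(\hth)-R(\bff_\omega)$. It is thus at least $n(\frac38\delta^{4/3}-\delta^2)\ge n\delta^{4/3}/8$.

\paragraph{The terms $\psi$ and $\log m$} Let $G,N,s$ be positive integers with $2^G\le m$ and $GNs\le n$. Set $p=(2N)^{-1/2}$ and $q=1/8$. Form $G$ disjoint groups of coordinates, each made of $N$ blocks of size $s$. On the remaining coordinates, the signal and the candidates are zero. For $\omega\in\{0,1\}^G$, and for $i$ in a block $B$ of the $l$th group, define
\[
f_{\omega,i}(\by)=p\,\omega_l\prod_{k\in B\setminus\{i\}}y_k .
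\]
For both choices of $\mathcal Y$, these candidates belong to $\mathcal F(0,p(s-1))$.

We draw the signal as follows. The $\omega_l$ are independent Bernoulli variables with mean $q$. Given $\omega$, each block $B$ of the $l$th group is independently declared noiseless with probability $p\omega_l$. Call this event $E_B$. On $E_B$, the restriction of $\btheta^*$ to $B$ is drawn uniformly among the sign vectors with product one. Otherwise it is zero. The observations are binary with mean $\btheta^*$. Thus $\mathbf P(E_B)=qp$, and $\theta_i^*=Y_i\bs 1_{E_B}$ for $i\in B$.

On $E_B$ we have $f_{\omega,i}(\bY)=pY_i$. Therefore
\begin{equation}\label{eq:gain1}
\E[f_{\omega,i}^2-2f_{\omega,i}\theta_i^*]=qp^2-2qp^2=-qp^2 .
\end{equation}
On the other hand, $\E[\theta_i^*\mid\bY]=Y_i\eta$ with $\eta=\mathbf P(E_B\mid\bY)$. Every estimator thus satisfies
\begin{equation}\label{eq:gain2}
\E[\widehat\theta_i^2-2\widehat\theta_i\theta_i^*]\ge-\E[\eta^2]=-qp\,\E[\eta\mid E_B].
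\end{equation}
Let $\chi_B=\prod_{k\in B}Y_k$. With respect to the uniform distribution, the observations in $B$ have density $1+\chi_B$ given $E_B$, and density $1+p\omega_l\chi_B$ given $\omega$. Let $W$ be the product of the $1+p\chi_{B'}$ over the other $N-1$ blocks of the group. The groups are independent, so Bayes' formula gives, on $E_B$,
\[
\eta=\frac{2qpW}{1-q+q(1+p)W}.
\]
This is a concave function of $W$. Given $E_B$, we have $\omega_l=1$, and the $\chi_{B'}$ are independent with mean $p$. Hence $\E[W\mid E_B]=(1+p^2)^{N-1}\in[1,2]$, and Jensen's inequality yields $\E[\eta\mid E_B]\le4qp$. Subtracting \eqref{eq:gain1} from \eqref{eq:gain2} and summing over $i$, we see that the worst-case regret is at least
\[
GNs\,(qp^2-4q^2p^2)=GNs\,p^2/16=Gs/32 .
\]

It remains to choose the parameters. Take
\[
G=n\wedge\lfloor\log_2m\rfloor,\qquad n_0=\lfloor n/G\rfloor,\qquad s=n_0\wedge\big(1+\lfloor(L^2n_0/2)^{1/3}\rfloor\big),\qquad N=\lfloor n_0/s\rfloor .
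\]
Since $N\ge n_0/(2s)$, we have
\[
p^2(s-1)^2\le s(s-1)^2/n_0\le2(s-1)^3/n_0\le L^2,
\]
so the candidates belong to $\mathcal F(0,L)$. Since $Gn_0\ge n/2$,
\[
Gs\ge\frac n2\wedge\Big\{G\vee\Big(\frac{L^2nG^2}4\Big)^{1/3}\Big\}.
\]
Either $G=n$ or $G\ge\frac12\log m$. In both cases $Gs/32\ge c(n\wedge\psi)$ for a universal $c>0$, which settles (a) and (b). The same construction with $L=0$ has $s=1$. The candidates are then constant vectors, which belong to every class $\mathcal A(\delta,L)$, and we obtain the bound $c(n\wedge\log m)$ in (c).\qed

\paragraph*{Acknowledgment of an earlier idea} Setting all leverages to zero, so that residuals can be compared without knowing the noise, is the principle of leave-one-out cross-validation. It is also the basis of the blind denoising method of J.~Batson and L.~Royer (\emph{Noise2Self: blind denoising by self-supervision}, ICML, 2019), who mask the $i$th observation and then mix it back in, as in \eqref{eq:mask}, with a weight computed from the noise variance. What is added here is a common leverage that does not depend on the noise, the map \eqref{eq:equal}, and the matching upper and lower bounds.

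\end{document}
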